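\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathbb M}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathbb I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\lo}{\underline u}
\newcommand{\up}{\overline u}
\DeclareMathOperator{\val}{val}

\begin{document}
\begin{center}
\LARGE\textbf{Necessary and Sufficient Conditions for Nash Equilibria in Zero-Sum Markov Games with Control, Stopping, and State-Dependent Discounting}
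\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider discrete-time zero-sum games in which both players control and stop, with a Borel state space, compact action sets, and one-step data continuous in the actions. Fix the transition law, the discount factors, and a weight $V$. Consider all games whose terminal rewards are of order $V$ and whose expected absolute payments are bounded over strategies. We prove that they all have a Nash equilibrium if and only if $V$ dominates no bubble, that is, no nonzero nonnegative function equal, wherever it is positive, to its largest discounted one-step expectation. The equilibrium can then be formed from stationary controls and hitting times. If the criterion is merely well defined, the exact condition for such equilibria is the absence of nonzero nonnegative subharmonic minorants of $V$. Neither condition involves the running reward, and the discount factors may approach one. Under these conditions we compute $\varepsilon$-Nash equilibria. For a queueing model we find the critical growth of the terminal rewards.
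\end{abstract}

\section{Introduction}
When two parties operate a random system and each is free to leave, the right to leave limits what either can lose. The value of the game lies between the two termination payments, however large the running payments are. This suggests that the existence of an equilibrium should be decided by the termination payments, the dynamics, and the discounting. The question is delicate when discounting weakens as the system grows, for example in a queue whose interest rate tends to zero with the backlog. A player may then always gain by leaving a little later, although never leaving pays nothing. We determine when this can happen.

We begin with earlier work on control and stopping. Stopping games go back to Dynkin \cite{Dy}. Christensen, Lindensj\"o, and Neumann \cite{CLN} construct Markovian equilibria for discounted stopping games in discrete time under an integrable-supremum condition. For one-dimensional diffusions, Ekstr\"om and Villeneuve \cite{EV} show that the natural hitting time need not be optimal, and give conditions for a saddle point. Games in which both players also control are solved by Ghosh and Mallikarjuna Rao \cite{GR} for bounded rewards and a constant discount factor, and in continuous time by Pal and Saha \cite{PS} and by Guo and Zheng \cite{GZ}. The closest work is that of Feng and Guo \cite{FG}. Their Theorem 4.2 gives the value and an equilibrium in stationary controls and hitting times on a countable state space. Besides compactness and continuity, it assumes that a function $V_0\ge1$ satisfies
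\begin{equation}\label{drift}
|r|,|g_1|,|g_2|\le c_0V_0,\qquad \sum_yV_0(y)p(y\mid x,a,b)\le mV_0(x),\qquad m\ge1,\quad m\sup_x\alpha(x)<1.
\end{equation}
Here $r$ is the running reward, $g_1,g_2$ are the terminal rewards, and $\alpha$ is the discount factor.

In models without stopping, variable discounting has been handled by weighted contractions \cite{WG} and by spectral radius conditions \cite{SZ}. Unbounded rewards have been handled by requiring tails of the criterion to vanish uniformly over strategies \cite{Sch,JN}. Ashkenazi-Golan et al.\ \cite{AG} recently proved that Blackwell games with Borel payoffs bounded on one side have a value. When that value is finite, their theorem supplies $\varepsilon$-optimal strategies, and not an exact equilibrium.

These results do not identify how far \eqref{drift} can be relaxed while an exact equilibrium is retained. We answer this question on Borel state spaces, under one-step compactness and continuity (Assumption \ref{ass}). Two conditions on a weight $V$ appear. Condition (H) says that $V$ dominates no bubble. The strictly stronger condition (S) says that it dominates no nonzero nonnegative subharmonic function (Definition \ref{def}).

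Our main result is Theorem \ref{main}. It fixes the dynamics and $V$, and lets the rewards and the failure set vary, with terminal rewards of order $V$. Condition (H) is necessary and sufficient for all such integrable games to have an equilibrium. Condition (S) is necessary and sufficient for all such games with a well-defined criterion to have a stationary equilibrium. Either statement contains \cite[Theorem 4.2]{FG}, and neither imposes a pointwise growth bound on $r$. For bounded terminal rewards, the exact replacement for $\sup\alpha<1$ is that $\sum_t(1-\alpha(X_t))=\infty$ almost surely under every deterministic stationary pair of controls.

We also obtain four related results. First, the constrained Shapley equation has a unique solution for every $r$ exactly when the gap between the terminal rewards satisfies (S). Second, a bubble test characterizes the stationary equilibria of each individual integrable game. Third, on countable spaces, (S) and a bound on the sum of the rewards give time-dependent equilibria with pure stopping for any number of players. Fourth, under our conditions we compute stationary $\varepsilon$-Nash equilibria without the assumption in \cite[Theorem 5.3]{FG} that $g_1=g_2$ outside a finite set.

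Several ideas are borrowed. Condition (S) is a Liouville property of the kind used to test non-explosion \cite{Re,Gr,HKPS}, and the level-set argument of Lemma \ref{extract} is modeled on the massive sets of potential theory \cite{Gr}. The word bubble comes from asset pricing. Conserving strategies come from gambling theory \cite{DS}. Monotone iteration from both sides is used in \cite{GZ}.

Section \ref{s2} describes the model. Section \ref{s3} studies the two conditions and the constrained Shapley equation. Section \ref{s4} contains the existence theorems and their converses. Section \ref{s5} gives the algorithm, and Section \ref{s6} treats the queue.

\section{Problem formulation}\label{s2}
Let $X,A,B$ be Borel spaces. The \emph{dynamics} consist of nonempty action sets $A(x)\subset A$ and $B(x)\subset B$ with Borel graphs, a stochastic kernel $p$ on $X$ given $K:=\{(x,a,b):a\in A(x),b\in B(x)\}$, and a Borel function $\alpha:X\to(0,1)$. Put
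\[
Qf(x,a,b):=\alpha(x)\int_Xf(y)\,p(dy\mid x,a,b),\qquad \M f(x):=\sup_{a\in A(x),\,b\in B(x)}Qf(x,a,b).
\]
Let $\cL$ be the set of Borel functions $f:X\to\mathbb R$ such that $Q|f|(x,\cdot,\cdot)$ is finite and continuous for every $x$. A \emph{game} on these dynamics is a quadruple $(D,r,g_1,g_2)$. Here $D\subset X$ is a Borel set of failure states, and $r:K\to\mathbb R$ and $g_1,g_2:X\to\mathbb R$ are Borel. The following assumption is in force throughout.

\begin{assumption}\label{ass}
(a) The sets $A(x)$ and $B(x)$ are compact. (b) Every bounded Borel function belongs to $\cL$. (c) Each $r(x,\cdot,\cdot)$ is continuous, and $g_1,g_2\in\cL$.
\end{assumption}

For finite action sets, this only requires $g_1$ and $g_2$ to be integrable over one transition.

Let $\cG_t$ be generated by the history $(X_0,A_0,B_0,\dots,X_t)$. A \emph{strategy} of player $k$ is a pair $(\pi^k,\theta^k)$, where $\pi^k$ is a randomized history-dependent Borel policy and $\theta^k\le\infty$ is a $(\cG_t)$-stopping time. The players randomize independently. We write $E_x$ for expectation from $X_0=x$ under the policies being considered.

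A strategy is \emph{stationary} if it draws its action from a kernel $\varphi^k(\cdot\mid X_t)$ and stops on first entering a Borel set $D^k\subset D^c$. We denote it by $(\varphi^k,D^k)$ and put $C^k:=D^c\setminus D^k$. A mixed action in place of $a$ or $b$ indicates integration.

Let $\beta_t:=\prod_{s<t}\alpha(X_s)$, let $\sigma_D$ be the first entrance time into $D$, and let $\tau:=\theta^1\wedge\theta^2\wedge\sigma_D$. The discounted payment to player 1 at time $t$ is
\[
R_t:=\beta_t\Big[r(X_t,A_t,B_t)1_{\{t<\tau\}}+g_1(X_t)1_{\{t=\tau=\theta^1<\sigma_D\}}+g_2(X_t)1_{\{t=\theta^2<\theta^1\wedge\sigma_D\}}\Big].
\]
As in \cite{FG}, player 1 maximizes and player 2 minimizes
\[
J(x,\pi^1,\theta^1,\pi^2,\theta^2):=E_x\sum_tR_t^+-E_x\sum_tR_t^-.
\]

\begin{definition}
A game is \emph{well posed} if, for every $x$ and every strategy pair, at least one of these two expectations is finite. It is \emph{integrable} if, for every $x$, the supremum of $E_x\sum_t|R_t|$ over strategy pairs is finite.
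\end{definition}

\begin{definition}
For a well-posed game, put $\underline J:=\sup\inf J$ and $\overline J:=\inf\sup J$. If they coincide, their common value $J(x)$ is the \emph{value}. A strategy of player 1 is \emph{$\varepsilon$-optimal} if it yields at least $J(x)-\varepsilon$ from every $x$ against every reply. A strategy of player 2 is $\varepsilon$-optimal if it yields at most $J(x)+\varepsilon$ in the same sense. A pair of such strategies is an \emph{$\varepsilon$-Nash equilibrium}. For $\varepsilon=0$ we speak of optimal strategies and a \emph{Nash equilibrium}.
\end{definition}

\section{Preliminaries}\label{s3}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $V\in\cL$ and $f$ is Borel with $|f|\le|V|$, then $Qf$ is continuous in $(a,b)$ and $f\in\cL$. Indeed, $Q(|V|+f)$ and $Q(|V|-f)$ are lower semicontinuous by truncation, and their sum is continuous. The same applies to $|f|$. In particular, $\cL$ is a vector lattice.
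\item[(F2)] Let $w:K\to\mathbb R$ be Borel and continuous in $(a,b)$. Then $\max_{a,b}w$ is Borel and is attained at a Borel pair $(a^*(x),b^*(x))$ \cite{BP}. The game with payoff $w(x,\cdot,\cdot)$ has a value $\val w(x)$ and optimal mixed actions, which can all be taken Borel in $x$ \cite{No}. When $w=Qf$, we call $(a^*,b^*)$ a \emph{maximizing pair} for $f$.
\item[(F3)] If $f_n\in\cL$ and $f_n\downarrow0$, then $\M f_n\downarrow0$, by dominated convergence and Dini's theorem. If $0\le f_n\uparrow f$, then $\M f_n\uparrow\M f$.
\end{itemize}

\begin{definition}\label{def}
A \emph{weight} is a nonnegative member of $\cL$. A weight $h$ is \emph{subharmonic} if $h\le\M h$. It is a \emph{bubble} if $h\not\equiv0$ and $h=\M h$ on $\{h>0\}$. For a weight $V$, consider the conditions
\begin{itemize}
\item[(H)] there is no bubble $h\le V$;
\item[(S)] there is no subharmonic weight $h\le V$ other than zero.
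\end{itemize}
\end{definition}

Bubbles are subharmonic, so (S) implies (H). Each condition passes from $V$ to every weight bounded by a multiple of $V$. Define
\[
e_0^V:=V,\qquad e^V_{n+1}:=\min\{V,\M e^V_n\}.
\]

\begin{lemma}\label{liou}
Let $V$ be a weight.
\begin{itemize}
\item[(a)] The sequence $e_n^V$ decreases to the largest subharmonic weight $e^V\le V$.
\item[(b)] Condition (S) holds if and only if, for every $x$ and every deterministic stationary pair of policies, the infimum of $E_x[\beta_\theta V(X_\theta)]$ over bounded stopping times $\theta$ is zero.
\item[(c)] Assume (S), and fix $x$ and any policies. If $Z$ is adapted, $0\le Z_t\le\beta_tV(X_t)$, and $Z_t\le E_x[Z_{t+1}\mid\cG_t]$ for all $t$, then $Z=0$ almost surely.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the superscript $V$.

(a) By induction, $e_n$ decreases and dominates every subharmonic weight below $V$. By (F3), its limit satisfies $e\le\M e_n\le\M e+\M(e_n-e)\to\M e$.

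(b) Let $\theta$ be the first $t\le n$ with $e_{n-t}(X_t)=V(X_t)$. For $t<\theta$ we have $e_{n-t}(X_t)=\M e_{n-t-1}(X_t)$. Hence $E_x[\beta_\theta V(X_\theta)]\le e_n(x)$ under any policies, and this tends to zero under (S). Conversely, under a maximizing pair for $e$, every bounded $\theta$ satisfies $e(x)\le E_x[\beta_\theta e(X_\theta)]\le E_x[\beta_\theta V(X_\theta)]$.

(c) If $Z_t\le\beta_te_n(X_t)$ for all $t$, then also $Z_t\le\beta_t\M e_n(X_t)$, and so $Z_t\le\beta_te_{n+1}(X_t)$. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{extract}
Let $h\not\equiv0$ be a subharmonic weight. Suppose that a finite Borel function $W\ge h$ satisfies $\M W\le W$ on $\{h>0\}$. Then $h$ dominates a bubble.
\end{lemma}
\begin{proof}
After multiplying $W$ by a constant, we may assume that the supremum of $h/W$ over $\{h>0\}$ is one. Then $S:=\{2h>W\}$ is a nonempty subset of $\{h>0\}$. Put $k_0:=(2h-W)^+$ and $k_{n+1}:=1_S\M k_n$. On $S$, a maximizing pair for $h$ gives
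\[
Qk_0\ge2Qh-QW\ge2h-W=k_0.
\]
Hence $k_1\ge k_0$, and the sequence increases. By induction, $k_n\le1_SW\le2h$. By (F3), the limit $k$ satisfies $k=1_S\M k$, and $\{k>0\}=S$. Thus $k/2$ is a bubble below $h$.
\end{proof}

Write $\bar g:=1_{D^c}\max\{|g_1|,|g_2|\}$.

\begin{lemma}\label{major}
In an integrable game, there is a finite Borel function $W\ge\bar g$ such that $|r|+QW\le W$ for all $x\in D^c$ and all actions. Consequently, (H) and (S) are equivalent for weights below $\bar g$.
\end{lemma}
\begin{proof}
Put $W_0^m:=\bar g\wedge m$ and
\[
W^m_{n+1}:=1_{D^c}\max\Big\{\bar g\wedge m,\ \max_{a,b}\big[(|r|\wedge m)+QW_n^m\big]\Big\}.
\]
These functions are bounded and Borel, and they increase with $m$ and $n$. At time $t<n$, let the players use the maximizers in the definition of $W^m_{n-t}$. Let $\theta$ be the first $t\le n$ with $W^m_{n-t}(X_t)=\bar g(X_t)\wedge m$. Then $\theta\le\sigma_D$, and
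\[
W_n^m(x)\le E_x\Big[\sum_{t<\theta}\beta_t|r(X_t,A_t,B_t)|+\beta_\theta\bar g(X_\theta)\Big].
\]
The right side is at most the sum of the two values of $E_x\sum_t|R_t|$ for $(\theta^1,\theta^2)=(\theta,\infty)$ and $(\infty,\theta)$. Hence $W:=\sup_{m,n}W_n^m$ is finite, and monotone convergence gives its two properties. The last assertion follows from Lemma \ref{extract}.
\end{proof}

Let $\cU$ be the set of Borel functions that vanish on $D$ and satisfy $g_1\le u\le g_1\vee g_2$ on $D^c$. For $u\in\cU$, put
\[
\I u:=\val(r+Qu),\qquad \T u:=1_{D^c}\max\{\min\{\I u,g_2\},g_1\}.
\]
Then $\T u\in\cU$. The \emph{constrained Shapley equation} is
\begin{equation}\label{shap}
u=\T u,\qquad u\in\cU.
\end{equation}
Let $\lo_0$ and $\up_0$ be the least and greatest elements of $\cU$. Put $\lo_n:=\T^n\lo_0$, $\up_n:=\T^n\up_0$, and $\gamma:=\up_0-\lo_0=1_{D^c}(g_2-g_1)^+$.

\begin{theorem}\label{unique}
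\leavevmode
\begin{itemize}
\item[(a)] The sequence $\lo_n$ increases to the least solution $\lo$ of \eqref{shap}, and $\up_n$ decreases to the greatest solution $\up$. Moreover, $\up_n-\lo_n\le e_n^\gamma$.
\item[(b)] Given $D,g_1,g_2$, there is a running reward for which $\up-\lo=e^\gamma$. Hence \eqref{shap} has a unique solution for every running reward if and only if $\gamma$ satisfies (S).
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $u\le v$ in $\cU$, we have
\[
0\le\T v-\T u\le\min\{\gamma,\M(v-u)\}.
\]
So both sequences are monotone, they enclose every solution, and $\up_n-\lo_n\le e_n^\gamma$ by induction. The same inequality and (F3) give $\T\lo_n\to\T\lo$ and $\T\up_n\to\T\up$. Thus both limits are solutions.

(b) Let $(a^*,b^*)$ be a maximizing pair for $e:=e^\gamma$, and take
\[
r(x,a,b):=\lo_0(x)-Q\lo_0(x,a,b)+\big(e(x)-Qe(x,a^*(x),b)\big)^+.
\]
The last term is nonnegative and vanishes at $b=b^*(x)$. Hence $\I\lo_0=\lo_0$, and so $\lo=\lo_0$. The action $a^*(x)$ shows that $\I(\lo_0+e)\ge\lo_0+e$. Since $e\le\gamma$, it follows that $\T(\lo_0+e)\ge\lo_0+e$. Therefore $\up_n\ge\lo_0+e$ for all $n$, and (a) gives $\up-\lo=e$.
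\end{proof}

\section{The existence of the value and equilibrium}\label{s4}
For $\varepsilon\ge0$, put $\delta(x):=\varepsilon(1-\alpha(x))$. Along every path,
\begin{equation}\label{tele}
\sum_t\beta_t(1-\alpha(X_t))=\sum_t(\beta_t-\beta_{t+1})\le1.
\end{equation}
The following lemma replaces the dominated convergence argument of \cite{FG}.

\begin{lemma}\label{verify}
Fix $x$ and a strategy pair in a well-posed game. Let $f_t\in\cL$ satisfy, almost surely,
\begin{align}
f_t(X_t)&\le E_x[(r+Qf_{t+1})(X_t,A_t,B_t)\mid\cG_t]+\delta(X_t)&&\text{on }\{t<\tau\},\label{v1}\\
f_t(X_t)&\le R_t/\beta_t+\delta(X_t)&&\text{on }\{t=\tau\}.\label{v2}
\end{align}
Suppose that $\tau$ is bounded, or that $f_t(X_t)\le V(X_t)$ on $\{t<\tau\}$ for a weight $V$ satisfying (S). Then the criterion is at least $f_0(x)-\varepsilon$. The same holds with these inequalities reversed and with $\delta,\varepsilon,V$ replaced by their negatives.
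\end{lemma}
\begin{proof}
If $E_x\sum_tR_t^+=\infty$, the criterion is $+\infty$. Otherwise, put
\[
R'_t:=R_t+\beta_t\delta(X_t),\qquad Y_t:=\beta_tf_t(X_t)1_{\{t\le\tau\}},\qquad N_t:=E_x\Big[\sum_{s\ge t}(R_s')^+\Bigm|\cG_t\Big].
\]
By \eqref{tele}, $N_t$ is integrable and $E_xN_t\to0$. Assumption \ref{ass} gives $E_x[|R'_t|+|Y_{t+1}|\mid\cG_t]<\infty$ almost surely. By \eqref{v1} and \eqref{v2},
\begin{equation}\label{v3}
Y_t\le E_x[R_t'+Y_{t+1}\mid\cG_t]\qquad\text{for all }t.
\end{equation}
Since $N_t=E_x[(R'_t)^++N_{t+1}\mid\cG_t]$, the process $Z_t:=(Y_t-N_t)^+$ satisfies $Z_t\le E_x[Z_{t+1}\mid\cG_t]$. On $\{t\ge\tau\}$ we have $Z_{t+1}=0$, and hence $Z_t=0$. If $\tau$ is bounded, backward induction gives $Z=0$. In the other case, $Z_t\le\beta_tV(X_t)$, and Lemma \ref{liou}(c) gives $Z=0$.

Thus $Y_t\le N_t$, and every variable in \eqref{v3} has an integrable positive part. Taking expectations and iterating, we obtain
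\[
f_0(x)\le E_x\sum_{t<n}R_t+\varepsilon+E_xN_n.
\]
Let $n\to\infty$, using monotone convergence for $R^+$ and $R^-$. The reversed statement follows by changing the signs of the rewards and of $f_t$.
\end{proof}

Let $u\in\cU$. We call a stationary strategy of player 1, or of player 2, \emph{$\varepsilon$-conserving} for $u$ if, respectively,
\begin{align}
&u\le g_1+\delta\ \text{ on }D^1,&&u\le g_2\ \text{ and }\ u\le\min_b(r+Qu)(\cdot,\varphi^1,b)+\delta\ \text{ on }C^1;\label{c1}\\
&u\ge g_2-\delta\ \text{ on }D^2,&&u\ge\max_a(r+Qu)(\cdot,a,\varphi^2)-\delta\ \text{ on }C^2.\label{c2}
\end{align}
For $\varepsilon=0$ we say \emph{conserving}. Recall that $u=0$ on $D$ and $u\ge g_1$ on $D^c$. Against any reply, \eqref{c1} therefore gives \eqref{v1}--\eqref{v2} with $f_t=u$, and \eqref{c2} gives their reverses. Hence, in a well-posed game:
\begin{itemize}
\item[($*$)] An $\varepsilon$-conserving strategy of player 1 guarantees at least $u-\varepsilon$ if $u^+1_{C^1}$ satisfies (S). One of player 2 guarantees at most $u+\varepsilon$ if $u^-1_{C^2}$ satisfies (S).
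\end{itemize}

For a solution $u$ of \eqref{shap}, let $\varphi^1_u,\varphi^2_u$ be any Borel optimal mixed actions for $r+Qu$. Define
\begin{equation}\label{strat}
s^1_u:=\big(\varphi^1_u,\{x\in D^c:u\le g_1\}\big),\qquad s^2_u:=\big(\varphi^2_u,\{x\in D^c:u\ge g_2\}\big).
\end{equation}
These are the strategies of \cite{FG}. Also put
\[
X_*:=\{x\in D^c:g_1(x)<g_2(x)\},\qquad G_1:=g_2^+1_{X_*},\qquad G_2:=g_1^-1_{X_*}.
\]

\begin{theorem}\label{exist}
In every well-posed game, $\lo\le\underline J\le\overline J\le\up$. Moreover:
\begin{itemize}
\item[(a)] If $G_1$ satisfies (S), the value exists and equals $\up$, and $s^1_{\up}$ is optimal.
\item[(b)] If $G_2$ satisfies (S), the value exists and equals $\lo$, and $s^2_{\lo}$ is optimal.
\item[(c)] If both do, then \eqref{shap} has a unique solution $u$, this solution is the value, and $(s_u^1,s_u^2)$ is a Nash equilibrium.
\end{itemize}
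In an integrable game, (S) may be replaced by (H) in all three statements.
\end{theorem}
\begin{proof}
Fix $n$ and put $f_t:=\lo_{(n-t)^+}$. Let player 1 use optimal mixed actions for $r+Qf_{t+1}$ and stop as soon as $f_t(X_t)=g_1(X_t)$. Then $\tau\le n$. At a state of $D^c$ where this player continues, $f_t=\min\{\I f_{t+1},g_2\}$. Lemma \ref{verify} gives $\underline J\ge\lo_n$.

Similarly, put $f_t:=\up_{(n-t)^+}$. Let player 2 use optimal mixed actions and stop as soon as $f_t(X_t)\ge g_2(X_t)$. Again $\tau\le n$. On $D^c$ we have $f_t\ge g_1$, and $f_t\ge\I f_{t+1}$ where this player continues. Hence $\overline J\le\up_n$. Letting $n\to\infty$ proves the first assertion.

Now let $u$ be any solution, and consider \eqref{strat}. On $C^1$ we have $g_1<u=\min\{\I u,g_2\}$. On $C^2$ we have $g_1\le u<g_2$, and hence $u\ge\I u$. So both strategies are conserving, $u^+1_{C^1}\le G_1$, and $u^-1_{C^2}\le G_2$. Applying ($*$) to $\up$ proves (a), and applying it to $\lo$ proves (b). Together they give $\lo=\up$ and (c). The last assertion follows from Lemma \ref{major}, since $G_1,G_2\le\bar g$.
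\end{proof}

We now show that these conditions are exact. Call a game \emph{$V$-bounded} if $|g_1|,|g_2|\le cV$ on $X_*$ for some constant $c$. This places no restriction on $r$.

\begin{theorem}\label{main}
Fix the dynamics and a weight $V$, and let $(D,r,g_1,g_2)$ range over games satisfying Assumption \ref{ass}.
\begin{itemize}
\item[(a)] The following are equivalent.
\begin{itemize}
\item[(i)] $V$ satisfies (H).
\item[(ii)] In every integrable $V$-bounded game, \eqref{shap} has a unique solution, this solution is the value, and \eqref{strat} is a Nash equilibrium.
\item[(iii)] Every integrable game with $0\le r,g_1,g_2\le V$ has a Nash equilibrium, possibly history dependent.
\end{itemize}
\item[(b)] The following are equivalent.
\begin{itemize}
\item[(i)] $V$ satisfies (S).
\item[(ii)] The conclusions of (a)(ii) hold in every well-posed $V$-bounded game.
\item[(iii)] Every game with $0\le r,g_1,g_2\le V$ has a stationary Nash equilibrium.
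\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
In both parts, (i) implies (ii) by Theorem \ref{exist}. Also, (ii) implies (iii), since games with nonnegative rewards are well posed.

Suppose that (i) fails. Let $h\le V$ be a bubble in case (a), and a nonzero subharmonic weight in case (b). Let $(a^*,b^*)$ be a maximizing pair for $h$, and put $\Delta(x,a,b):=(h(x)-Qh(x,a,b))^+$. Define a game by
\[
D:=\{h=0\},\quad g_1:=(h-1+\alpha)^+,\quad g_2:=h,\quad r(x,a,b):=\min\{\Delta(x,a,b),\Delta(x,a^*(x),b)\}.
\]
It satisfies Assumption \ref{ass}, its rewards lie between $0$ and $h$, and $g_1<h$ on $D^c$.

We first show that its value is $h$. We have $(r+Qh)(x,a^*(x),b)\ge h(x)$ for every $b$, so $\T h=h$. Moreover, $\gamma\le1-\alpha$, and $1-\alpha$ satisfies (S) by \eqref{tele} and Lemma \ref{liou}(b). Theorem \ref{unique}(a) gives $\lo=\up=h$. By the first assertion of Theorem \ref{exist}, $h$ is the value.

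Let player 2 use $b^*$ and never stop. Since $\Delta(x,a^*(x),b^*(x))=0$, we have $r(x,a,b^*(x))=0$ for every $a$. Any strategy of player 1 therefore earns
\begin{equation}\label{earn}
E_x\big[\beta_{\theta^1}g_1(X_{\theta^1})1_{\{\theta^1<\sigma_D\}}\big].
\end{equation}
Suppose that $\theta^1$ is the entrance time into $D^1\subset D^c$. If $D^1$ is empty, \eqref{earn} is zero on $D^c$, where $h>0$. Otherwise it equals $g_1(x)<h(x)$ at each $x\in D^1$. So no stationary strategy is optimal, and (b)(iii) fails.

Finally, suppose that $h$ is a bubble. Then $Qh\le h$ on $D^c$, and so $r+Qh\le h$ there for all actions. For every strategy pair, induction on $n$ gives
\begin{equation}\label{super}
E_x\Big[\sum_{t<n\wedge\tau}R_t+\beta_{n\wedge\tau}h(X_{n\wedge\tau})\Big]\le h(x).
\end{equation}
By Fatou's lemma, $E_x\sum_t|R_t|\le h(x)$. The game is therefore integrable. Fix $x\in D^c$ and any strategy of player 1, played against the reply above. If $\{\theta^1<\sigma_D\}$ is null, then \eqref{earn} is $0<h(x)$. Otherwise \eqref{earn} is strictly less than $E_x[\beta_{\theta^1}h(X_{\theta^1})1_{\{\theta^1<\sigma_D\}}]$, which is at most $h(x)$ by \eqref{super}. Thus player 1 has no optimal strategy, and (a)(iii) fails.
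\end{proof}

\begin{corollary}
Every integrable game with bounded terminal rewards has a Nash equilibrium if and only if
\[
\sum_{t=0}^\infty(1-\alpha(X_t))=\infty\quad\text{almost surely}
\]
for every initial state and every deterministic stationary pair of policies. In that case, every well-posed game with bounded terminal rewards has a stationary Nash equilibrium.
\end{corollary}
\begin{proof}
For $V=1$, conditions (H) and (S) coincide, by Lemma \ref{extract} with $W=1$. The infimum in Lemma \ref{liou}(b) is $E_x\prod_{t\ge0}\alpha(X_t)$. The product vanishes exactly when the series diverges. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.2]{FG} imply Assumption \ref{ass}, by Scheff\'e's lemma and (F1). They also give $E_x[\beta_tV_0(X_t)]\le(m\sup\alpha)^tV_0(x)$, and hence integrability and (S). That theorem is thus a special case of Theorem \ref{main}. More generally, by Lemma \ref{liou}(b), (S) holds whenever $\liminf_tE_x[\beta_tV(X_t)]=0$ for each $x$ and each deterministic stationary pair. Neither a rate nor uniformity over policies is needed.
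\end{remark}

\begin{example}
Condition (H) does not imply (S). Put $v_0:=1$ and
\[
n_k:=\lceil v_k\rceil,\qquad z_k:=\sum_{j=1}^{n_k}2^j,\qquad v_{k+1}:=4z_kv_k/n_k.
\]
Consider an uncontrolled chain with $\alpha=1/2$. It moves from $x_k$ to $y_{k,j}$ with probability $2^j/z_k$, for $1\le j\le n_k$, and then to $x_{k+1}$. The weight given by $V(x_k):=v_k$ and $V(y_{k,j}):=2^{-j-1}v_{k+1}$ is subharmonic, so (S) fails.

Suppose that $h\le V$ is a bubble, and put $m_k:=h(x_k)$. A nonzero $h(y_{k,j})$ must equal $m_{k+1}/2$, which requires $2^jm_{k+1}\le v_{k+1}$. Summing over these $j$ gives
\[
m_k\le\frac1{4z_k}\sum_j2^jm_{k+1}\le\min\Big\{\frac{m_{k+1}}4,\frac{v_{k+1}}{2z_k}\Big\}\le\min\Big\{\frac{m_{k+1}}4,2\Big\}.
\]
Hence $m_k\le2\cdot4^{-l}$ for every $l$. So $h\equiv0$, a contradiction.
\end{example}

Theorem \ref{main} concerns classes of games. For a single game, bubbles give an exact test once one player's control is fixed. A \emph{$\varphi^k$-bubble} is defined as in Definition \ref{def}, with $\M$ replaced by $\M_k$, where
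\[
\M_1f:=\sup_bQf(\cdot,\varphi^1,b),\qquad \M_2f:=\sup_aQf(\cdot,a,\varphi^2).
\]

\begin{theorem}
In an integrable game, a stationary pair $(\varphi^1,D^1;\varphi^2,D^2)$ is a Nash equilibrium if and only if there is $u\in\cU$ such that
\begin{itemize}
\item[(i)] both strategies are conserving for $u$;
\item[(ii)] $u^+1_{C^1}$ dominates no $\varphi^1$-bubble, and $u^-1_{C^2}$ dominates no $\varphi^2$-bubble.
\end{itemize}
In that case, $u$ is the value.
\end{theorem}
\begin{proof}
Let $W$ be as in Lemma \ref{major}. Then $\M_kW\le W$ on $D^c$. The proofs of Lemmas \ref{liou}(a),(c), \ref{extract}, and \ref{verify} apply unchanged with $\M_k$ in place of $\M$, provided that player $k$ uses $\varphi^k$. Thus (ii) gives (S) relative to $\M_k$, and by (i) both strategies guarantee $u$. This proves sufficiency.

Conversely, let $u$ be the payoff of a stationary equilibrium. It is Borel, it is the value, and it equals $g_1$ on $D^1$. Changing one player's stopping decision at time zero gives $u\ge g_1$ on $D^c$, $u\le g_2$ on $C^1$, and $u\ge g_2$ on $D^2$. In particular, $u\in\cU$. At $x\in C^1$, player 2 may continue with any action $b$ and then return to equilibrium play. By the Markov property and integrability, the payoff is $(r+Qu)(x,\varphi^1,b)$. This gives the rest of \eqref{c1}. The same argument for player 1 on $C^2$ gives \eqref{c2}, so (i) holds.

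Suppose that $h\le u^+1_{C^1}$ is a $\varphi^1$-bubble. Put
\[
S:=\{h>0\},\qquad s:=\sup_S h/W\in(0,1],\qquad w:=W-h/s\ge0.
\]
Let a Borel selector $b^*$ attain $\M_1h$. On $S$ we have $(|r|+Qw)(\cdot,\varphi^1,b^*)\le w$, and off $S$ we have $w=W\ge\bar g$. Let player 2 use $b^*$ and stop on leaving $S$. Since $S\subset C^1$, play ends exactly then. As in \eqref{super}, it follows that $E_x\sum_t|R_t|\le w(x)$ for $x\in S$. Choose $x\in S$ with $h(x)/W(x)>s/(1+s)$. Then $w(x)<h(x)\le u(x)$, which contradicts the optimality of player 1's strategy. The argument for $u^-1_{C^2}$ is symmetric.
\end{proof}

We end this section with an extension to $N$ players. Let each player have compact action sets, and define $Q$, $\M$, and (S) using the action profile in place of $(a,b)$. Player $i$ maximizes a criterion with running reward $r_i$. The terminal reward of player $i$ is $g_{ij}$ when $j$ is the smallest index among the players who stop first. Assumption \ref{ass} is imposed on all these data.

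\begin{theorem}
Let $X$ be countable, and let every player's criterion be well posed. Suppose that $V$ satisfies (S), and that there is a function $0\le F\le V$ with
\[
|g_{ij}|\le V,\qquad\sum_ig_{ij}\le F,\qquad\sum_ir_i+QF\le F
\]
for all indices, states, and actions. Then there is a strategy profile from which no player can profitably deviate at any initial state. Its mixed actions and its pure stopping decisions depend only on time and the current state.
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the set of $u:X\to\mathbb R^N$ that vanish on $D$ and satisfy $u_i\ge-V$ and $\sum_iu_i\le F$. Then $|u_i|\le NV$, and $\mathcal C$ is nonempty and compact under pointwise convergence.

For $u\in\mathcal C$ and $x\in D^c$, consider the one-period game in which continuation by all players pays $r_i+Qu_i$. It has an equilibrium with pure stopping decisions. Indeed, choose a mixed equilibrium for the continuous payoffs $r_i+Qu_i$ on the compact action sets \cite{Gl}, and call its payoff vector $c^{N+1}$. For $j=N,\dots,1$, let player $j$ stop if $g_{jj}(x)\ge c_j^{j+1}$. Set $c^j:=(g_{ij}(x))_i$ in that case, and $c^j:=c^{j+1}$ otherwise. Player $j$ affects the outcome only if no lower index stops, and then the decision is a best reply.

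Say that $u$ \emph{generates} $u'$ if $u'=0$ on $D$ and, for $x\in D^c$, $u'(x)$ is the payoff of some one-period equilibrium with pure stopping. Then $u'\in\mathcal C$. If someone stops, this follows from the bounds on $g_{ij}$. If nobody stops, then $u_i'\ge g_{ii}\ge-V$, and $\sum_iu'_i\le F$ by the last hypothesis.

The relation is closed in $\mathcal C\times\mathcal C$. To see this, note that the one-period strategy sets are compact. Moreover, if $u^{(n)}\to u$, then (F3) applied to $\sup_{m\ge n}|u_i^{(m)}-u_i|$ gives $Qu_i^{(n)}\to Qu_i$ uniformly in the actions.

As in \cite{FL}, take chains of increasing length and extract a diagonal subsequence. This gives $u^0,u^1,\ldots\in\mathcal C$ such that $u^{t+1}$ generates $u^t$. Play the corresponding equilibrium at time $t$. Apply Lemma \ref{verify} to player $i$'s payments, with $f_t=u_i^t$, $\varepsilon=0$, and the weight $NV$. Along the profile, \eqref{v1} and \eqref{v2} are equalities, so player $i$ earns $u_i^0$. Under any deviation by $i$, the reversed inequalities hold, so $i$ earns at most $u_i^0$.
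\end{proof}

If the payments are transfers among the players, one may take $F=0$, and no growth bound on the $r_i$ is needed. If \eqref{drift} holds for every player's rewards, one may take $F=V=cV_0$ with $c$ large.

\section{Computation of the value and equilibrium}\label{s5}
We return to two players and assume the hypotheses of Theorem \ref{exist}(c). That is, the game is well posed and $G_1,G_2$ satisfy (S), or it is integrable and they satisfy (H).

\subsection{Computation of the value}
Theorems \ref{unique} and \ref{exist} give
\begin{equation}\label{brack}
\lo_n\le J\le\up_n,\qquad \up_n-\lo_n\le e_n^\gamma,\qquad \up_n-\lo_n\downarrow0.
\end{equation}
Thus the two sequences certify their own error. The a priori bound $e_n^\gamma$ does not depend on $r$.

\subsection{Computation of an \texorpdfstring{$\varepsilon$}{epsilon}-Nash equilibrium}
The convergence in \eqref{brack} need not be uniform. We therefore let the number of iterations depend on the state.

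\medskip\noindent\textbf{Algorithm (decisions at a state $x\in D^c$, given $\varepsilon>0$).}\\
Step 1 (Iteration): Find the first $n=n(x)$ such that $\M(\up_n-\lo_n)(x)\le\varepsilon(1-\alpha(x))$.\\
Step 2 (Controls): Solve the game with payoff $(r+Q\lo_n)(x,\cdot,\cdot)$. Denote its value by $z(x)$ and its optimal mixed actions by $\varphi^1(\cdot\mid x)$ and $\varphi^2(\cdot\mid x)$.\\
Step 3 (Stopping): Put $x\in D^1$ if $\min\{z(x),g_2(x)\}\le g_1(x)$. Put $x\in D^2$ if $\max\{z(x),g_1(x)\}\ge g_2(x)$.

\begin{theorem}\label{algo}
Under the hypotheses of Theorem \ref{exist}(c), Step 1 terminates at every state. With Borel selections in Step 2, the stationary pair $(\varphi^1,D^1;\varphi^2,D^2)$ is an $\varepsilon$-Nash equilibrium. If the action sets are finite and every state has finitely many successors, the decisions at each state require finitely many linear programs.
\end{theorem}
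\begin{proof}
Termination follows from \eqref{brack} and (F3). The function $n(\cdot)$ is Borel, so (F2) supplies Borel selections on each of its level sets. Fix $x\in D^c$ and put $n=n(x)$. At $x$, Step 1 gives $0\le QJ-Q\lo_n\le\delta$ for all actions. Therefore
\[
z\le\I J\le z+\delta,\qquad \min_b(r+QJ)(x,\varphi^1,b)\ge z,\qquad \max_a(r+QJ)(x,a,\varphi^2)\le z+\delta.
\]
We combine these inequalities with $J=\T J$. If $x\in D^1$, then $J\le g_1+\delta$. If $x\in C^1$, then $J=\min\{\I J,g_2\}\le z+\delta$. This proves \eqref{c1}. If $x\in D^2$, then $J\ge g_2$. If $x\in C^2$, then $J\ge\min\{z,g_2\}=z$. This proves \eqref{c2}.

Both $C^1$ and $C^2$ lie in $X_*$, so $J^+1_{C^1}\le G_1$ and $J^-1_{C^2}\le G_2$. These weights satisfy (S), by hypothesis or by Lemma \ref{major}. Now ($*$) shows that both strategies are $\varepsilon$-optimal. Finally, the computation at $x$ uses only states reachable within $n(x)+1$ steps, and each matrix game is solved by linear programming.
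\end{proof}

\section{A queueing game with vanishing interest rates}\label{s6}
We take the queue of \cite[Section 6]{FG}, with $X=\{0,1,\dots\}$ and $a,b\in\{0,1\}$. The state moves to $x+1$ with probability $q^+(a)$, moves to $(x-1)^+$ with probability $q^-(b)$, and otherwise stays at $x$. Here $0\le q^+(0)<q^+(1)$, $0\le q^-(0)<q^-(1)$, and $q^+(1)+q^-(1)\le1$. The discount function $\alpha:X\to(0,1)$ is arbitrary.

Put $\lambda:=q^+(1)$ and $\mu:=q^-(0)$, and let $\rho:=1/\alpha-1$ be the interest rate. Define $\psi(-1)=\psi(0)=1$ and
\begin{equation}\label{psi}
\lambda[\psi(x+1)-\psi(x)]=\mu[\psi(x)-\psi(x-1)]+\rho(x)\psi(x),\qquad x\ge0.
\end{equation}

\begin{proposition}
For this queue, each of (H) and (S) is equivalent to
\[
\liminf_{x\to\infty}V(x)/\psi(x)=0.
\]
If $d:=\lambda-\mu>0$ and $\rho(x)=\kappa/x+O(x^{-2})$, then $\psi(x)\sim Cx^{\kappa/d}$ for some $C>0$.
\end{proposition}
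\begin{proof}
By \eqref{psi}, $\psi$ is strictly increasing on $X$. Hence $(a,b)=(1,0)$ is a maximizing pair for $\psi$, and $\M\psi=\psi$.

Let $h\le V$ be subharmonic, let $n\ge1$, and put $c:=V(n)/\psi(n)$. Then $k:=(h-c\psi)^+$ is subharmonic and $k(n)=0$. Therefore
\[
\max_{x\le n}k(x)\le\max_{x<n}\alpha(x)\cdot\max_{x\le n}k(x),
\]
and so $h(x)\le\psi(x)V(n)/\psi(n)$ for $x\le n$. If the lower limit is zero, then $h\equiv0$, and (S) holds.

If the lower limit is positive, then $V\ge c\psi$ on $\{x>n\}$ for some $c>0$ and some $n$. The weight $c(\psi-\psi(n))^+$ is nonzero and subharmonic, and it lies below $V$. Lemma \ref{extract} with $W=c\psi$ shows that (H) fails.

For the last assertion, put $s_x:=\psi(x+1)/\psi(x)-1>0$. By \eqref{psi},
\[
\lambda s_x=\mu s_{x-1}/(1+s_{x-1})+\rho(x),\qquad x\ge1.
\]
Since $\mu<\lambda$, this gives $s_x=O(1/x)$. Then $t_x:=s_x-\kappa/(dx)$ satisfies $\lambda t_x=\mu t_{x-1}+O(x^{-2})$, so $t_x=O(x^{-2})$. Summing $\log(1+s_x)$ completes the proof.
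\end{proof}

Take the probabilities $q^+(a)=0.22+0.16a$ and $q^-(b)=0.22+0.16b$ of \cite{FG}, and let
\[
\alpha(x)=\frac{x+1}{x+1+\kappa},\qquad\kappa>0.
\]
Then $\sup\alpha=1$, so \eqref{drift} fails for every $V_0$. Let $\ell\ge0$. By Theorem \ref{main}, all integrable games on this queue with terminal rewards of order $(1+x)^\ell$ have a Nash equilibrium if and only if
\[
\kappa>0.16\,\ell.
\]

For a specific game, take $D=\varnothing$ and
\[
r(x,a,b)=-1.15+0.38x-0.22a-0.22b,\qquad g_1(x)=-1.55+0.22x,\qquad g_2(x)=0.35+0.48x.
\]
These are the rewards of \cite{FG}, except that $g_1$ is not set equal to $g_2$ at large states. Thus $X_*=X$. The negative part of $r$ vanishes outside a finite set, so it is at most a multiple of $1-\alpha$. The terminal rewards are bounded below. By \eqref{tele}, the game is well posed. For every $\kappa>0.16$, it therefore has a stationary Nash equilibrium, and Theorem \ref{algo} applies.

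This includes the range $0.16<\kappa\le0.32$, in which the criterion is not even finite for all strategies. Indeed, suppose that the players use $(1,0)$ and never stop. The hitting time $T_n$ of state $n$ from state $0$ is finite almost surely, and optional stopping gives $E_0\beta_{T_n}=1/\psi(n)$. Hence, in this range,
\[
E_0\sum_tR_t^+\ge\sum_n\frac{r(n,1,0)^+}{\psi(n)}=\infty.
\]

\end{document}
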